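# COUNTING CONES IN ROBUST OPTION MODELLING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lutgens and Sturm showed that a payoff constraint on a one period portfolio of stocks and options, imposed for all returns in an ellipsoid, can be modelled exactly with one second order cone per moneyness configuration. We show that this count is essentially optimal in the worst case when options may be sold short. Our bounds concern exact formulations, in which cones may have any dimension and linear constraints and auxiliary variables are free. There are markets with $n=6k$ stocks, ordinary calls and arbitrarily many configurations in which the number of cones must be at least $3^{-n}$ times the number of configurations. One at-the-money call on each of $n=4k$ stocks can force $2^{n/4-2}$ cones. Both results persist, with other constants, if matrix inequalities of a fixed order are admitted. For $m$ basket options with weights of either sign on a fixed number $n\ge3$ of stocks, the worst case number of second order cones is $\Theta(m^{n-1})$.

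*Key words and phrases.* Robust optimization, option portfolios, second order cone programming, extended formulations.

## 1. Introduction

Robust portfolio selection replaces a single return forecast by a set of plausible returns, and requires the investor's constraints to hold throughout this set. If the set is an ellipsoid and the portfolio contains only stocks, a robust linear constraint is a single second order cone constraint, see Ben-Tal and Nemirovski [BTN98].

Options make the payoff piecewise linear. Lutgens and Sturm [LS02], see also [LSK06], cut the ellipsoid into pieces on which the same options are in the money, and dualize on each piece. The resulting model is exact and has one second order cone for each member of the family $\mathcal F$ of these *moneyness configurations*. With $m_j$ options on stock $j$, there can be as many as $\prod_j(m_j+1)$ configurations.

Later work avoids the enumeration in special cases or approximately. Zymler, Rustem and Kuhn [ZRK11] give a compact second order cone model for long option positions. Gorissen and den Hertog [GdH13] compare exact and conservative counterparts of general sums of maxima. This leaves the question whether a better exact model could share a few cones among many configurations.

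Two kinds of lower bounds for conic models are known. The first concerns polytopes. Fawzi and Parrilo [FP13] prove exponential bounds for products of semidefinite cones of fixed order, and Pelleriti and Pokutta [PP26] prove semidefinite bounds that are exponential in the dimension. These bounds count linear inequalities too, and a polytope needs no nonlinear constraint at all. The second kind shows that certain sets have no model over a given class of cones, see Fawzi [Faw19], Averkov [Ave19], Saunderson [Sau20] and Scheiderer [Sch18]. The option constraint does have a second order cone model. We are not aware of an earlier exponential lower bound on the number of cones for such a set when linear constraints are free.

Our main contribution is a bound of this type that matches the enumeration. Let $\kappa$ be the least number of second order cones in an exact model that allows long and short positions. For all $k\ge1$ and $q\ge2$ we construct a market with $n=6k$ stocks and fewer than $3q$ calls per stock such that $|\mathcal F|\ge q^k$ and

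$$3^{-n}|\mathcal F|\le\kappa\le|\mathcal F|. \tag{1}$$

With one at-the-money call on each of $n=4k$ stocks, we obtain $\kappa\ge2^{n/4-2}$ for a suitable ellipsoid. A bound of $2^{\sqrt{2n}-O(1)}$ holds on a nonempty open set of ellipsoids. These results extend, with other constants, to models with matrix inequalities of a fixed order. Finally, for $n\ge3$ stocks and $m\ge7(n-1)$ basket options with arbitrary real weights, the largest value of $\kappa$ is $(\Theta(m/n))^{n-1}$.

The proofs use a portfolio that breaks even at many points of the ellipsoid, and that can be rotated without losing any of these points. Each point yields a quadratic form that measures curvature along the rotations. One cone can account for only a few of these forms. The first step builds on the factorization theorem of Gouveia, Parrilo and Thomas [GPT13]. The idea of choosing the factors semialgebraically and expanding them at a generic point is taken from Scheiderer [Sch18] and Fawzi [Faw21].

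Section 2 defines the problem, and Section 3 relates cones to curvature. Section 4 constructs the markets with call options, and Section 5 treats basket options. Section 6 discusses the limits of the results.

## 2. Problem description: counting cones

The returns $r$ of $n$ stocks range over the ellipsoid $\|C(r-\tilde r)\|\le\theta$. We assume that $C$ is nonsingular and that the ellipsoid lies in the open positive orthant. Let $a_1,\dots,a_n$ be the rows of $C^{-1}$. Then

$$r_j=\tilde r_j+\theta\langle a_j,\zeta\rangle,\qquad \zeta\in\mathcal B, \tag{2}$$

where $\mathcal B$ is the unit ball. The Gram matrix $\Sigma=(C^TC)^{-1}$ of the $a_j$ plays the role of the covariance matrix.

Up to a positive factor, a call on stock $j$ pays $(\langle a_j,\zeta\rangle-t)_+$, where $t$ is its normalized strike. A *basket option* pays $(\langle a,\zeta\rangle-t)_+$ for an arbitrary $a\ne0$. This is the general derivative of [LS02, equation (6)].

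Conversely, any basis $a_1,\dots,a_n$ of a Euclidean space $E$, together with finitely many normalized strikes, defines a market. Take $\tilde r=(1,\dots,1)$ and take $\theta$ so small that all returns and exercise prices are positive. A call with $t=0$ is then at the money.

With $m$ options, a portfolio $x\in\mathbb R^{1+n+m}$ consists of a constant term and positions of either sign. Its payoff $f_x(\zeta)$ is linear in $x$. The constant term and the stocks generate all affine functions of $\zeta$. The robust constraint describes the cone

$$\mathcal K=\{x\mid f_x(\zeta)\ge0\text{ for all }\zeta\in\mathcal B\}. \tag{3}$$

The moneyness configuration of $\zeta$ is the set of options with positive payoff at $\zeta$. We write $\mathcal F$ for the family of configurations that occur on $\mathcal B$.

A *formulation of order $s$ with $L$ cones* of a set $\mathcal K'$ is an identity

$$\mathcal K'=\{x\mid \exists u:\ (x,u)\in\Pi,\ \ B_l(x,u)\in\mathcal C_l\ \text{ for }l=1,\dots,L\}. \tag{4}$$

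Here $\Pi$ is a polyhedron and the maps $B_l$ are affine. Each $\mathcal C_l$ is either a second order cone of any dimension or a cone of positive semidefinite matrices of order at most $s$. Neither the number of auxiliary variables nor the number of facets of $\Pi$ is restricted.

Let $\kappa_s(\mathcal K')$ be the least possible $L$. Thus $\kappa=\kappa_1$ counts the cones in a second order cone model. Intersecting a set with a polyhedron does not increase $\kappa_s$. In particular, adding options to a market does not decrease $\kappa_s(\mathcal K)$.

The hyperplanes $\langle a,\zeta\rangle=t$ of the options divide $E$ into open cells. By continuity, it suffices to impose (3) on the cells that meet the interior of $\mathcal B$. These satisfy the Slater condition of [LS02, Theorem 2], which describes nonnegativity on each of them by one second order cone and linear constraints. Hence

$$\kappa_s(\mathcal K)\le\kappa(\mathcal K)\le|\mathcal F|. \tag{5}$$

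## 3. Duality to expose curvature

Let $V$ be a finite dimensional real vector space and $Z$ a finite set. A family $(H_z)_{z\in Z}$ of quadratic forms on $V$ is *$(L,s)$-generated* if

$$H_z(v)=\sum_{l=1}^L\operatorname{tr}\big(X_l(v)^TA_{z,l}X_l(v)\big) \tag{6}$$

for some $N$, some linear maps $X_l:V\to\mathbb R^{s\times N}$, and some positive semidefinite $s\times s$ matrices $A_{z,l}$. The maps $X_l$ must not depend on $z$. Multiplying each $H_z$ by a positive number does not affect this property.

Three lemmas precede the main result of this section. The first is standard.

**Lemma 1.** *If $\mathcal K'\neq\emptyset$ has a formulation of order $s$ with $L$ cones, then it has one with at most $L$ cones and the following property. For every linear function $\varphi$ that is nonnegative on $\mathcal K'$, there are $A_l\in\mathcal C_l$ such that $\varphi(x)-\sum_l\langle A_l,B_l(x,u)\rangle\ge0$ on $\Pi$.*

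*Proof.* Let $Q$ be the convex set of feasible pairs $(x,u)$. If $B_l(Q)$ misses the interior of $\mathcal C_l$, it lies in a proper face. This face is the origin, a ray, or a semidefinite cone of smaller order. We can then replace the constraint by linear constraints and at most one smaller matrix inequality.

After finitely many such steps, every $B_l(Q)$ meets the interior of its cone. Averaging gives a point of $\Pi$ at which all conic constraints hold strictly. Lagrange duality under Slater's condition [Lue69, Section 8.3] supplies the multipliers, since the cones are self-dual. □

**Lemma 2.** *For fixed $V$, $Z$, $L$ and $s$, the $(L,s)$-generated families form a closed set.*

*Proof.* Fix a basis $(v_i)$ of $V$. The right side of (6) depends on $X_l$ only through the inner products of the $s\dim V$ rows of the matrices $X_l(v_i)$. We may therefore take $N=s\dim V$.

Put $S_l=\sum_iX_l(v_i)X_l(v_i)^T$. Replace $X_l$ by $(S_l^{1/2})^\dagger X_l$ and $A_{z,l}$ by $S_l^{1/2}A_{z,l}S_l^{1/2}$, where $\dagger$ denotes the pseudoinverse. This preserves (6), because the columns of $X_l(v)$ lie in the range of $S_l$. After the replacement,

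$$\sum_i\|X_l(v_i)\|_F^2\le s,\qquad \sum_l\operatorname{tr}A_{z,l}=\sum_iH_z(v_i).$$

A convergent sequence of families thus has bounded representations, and we can pass to a convergent subsequence of these. □

**Lemma 3.** *Let $V$ be the space of skew-symmetric matrices of order $2s+1$. Let $p_z\in\mathbb R^{2s+1}$, $z\in Z$, be nonzero vectors such that each hyperplane through the origin contains $p_z$ for at most $\nu$ indices $z$. If the forms*

$$H_z(\Omega)=\|\Omega p_z\|^2$$

*are $(L,s)$-generated, then $L\ge|Z|/\nu$.*

*Proof.* Each $H_z$ is nonzero. Hence there are an index $l$ and a column $\alpha_z$ of $A_{z,l}^{1/2}$ such that the map $\Omega\mapsto\alpha_z^TX_l(\Omega)$ is nonzero. Assign $z$ to one such $l$, and let $Z_l$ be the set of indices assigned to $l$. We show that $|Z_l|\le\nu$.

By avoiding finitely many proper subspaces, choose $c\in\mathbb R^N$ such that the functionals

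$$\psi_z(\Omega)=\alpha_z^TX_l(\Omega)c,\qquad z\in Z_l,$$

are all nonzero. They span a space of dimension at most $s$, since they depend linearly on $\alpha_z\in\mathbb R^s$.

By (6), $\Omega p_z=0$ implies $\psi_z(\Omega)=0$. Therefore $\psi_z(\Omega)=u_z^T\Omega p_z$ for some vector $u_z$. In the trace inner product on $V$, this functional is represented by

$$\Lambda_z=\tfrac12\,(u_zp_z^T-p_zu_z^T)\ne0.$$

This matrix has rank two, and its column space contains $p_z$.

Select at most $s$ of the matrices $\Lambda_z$, $z\in Z_l$, that span all the others. The sum of their column spaces has dimension at most $2s$ and contains every $p_z$ with $z\in Z_l$. Hence $|Z_l|\le\nu$. □

Let $Y$ be an open ball about the origin of $V$, and let $\mathcal K'\subseteq\mathcal K$. A *touching family* in $\mathcal K'$ consists of a semialgebraic map $x:Y\to\mathcal K'$, continuously differentiable maps $g_z$ from $Y$ to the unit sphere of $E$, and constants $\gamma_z>0$, such that

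$$f_{x(y)}\big(g_z(y')\big)=\gamma_z\big(1-\langle g_z(y),g_z(y')\rangle\big)\qquad\text{for all }y,y'\in Y,\ z\in Z. \tag{7}$$

In particular, the portfolio $x(y)$ breaks even at each of the points $g_z(y)$. The *curvature forms* of the family are $H_z(v)=\|Dg_z(0)v\|^2$.

We use three standard facts about semialgebraic sets, see [vdD98]. A surjective semialgebraic map has a semialgebraic section. A semialgebraic map on an open set is $C^1$ on a dense open subset. The boundary of a semialgebraic set is nowhere dense.

**Theorem 1.** *If $\mathcal K'\subseteq\mathcal K$ has a formulation of order $s$ with $L$ cones, then the curvature forms of every touching family in $\mathcal K'$ are $(L,s)$-generated.*

*Proof.* Take a formulation as in Lemma 1. Choose $u(y)$ semialgebraically so that $(x(y),u(y))$ is feasible, and write $B_l(y)=B_l(x(y),u(y))$. For a semidefinite constraint put $R_l(y)=B_l(y)^{1/2}$, which is also semialgebraic.

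There is a dense set of points $y_0\in Y$ that have a neighbourhood on which:

- all $B_l$ and $R_l$ are $C^1$;
- the smallest face of $\Pi$ containing $(x(y),u(y))$ is constant;
- for each second order cone, $B_l(y)$ is always zero, always interior, or always a nonzero boundary point.

Fix such a point $y_0$. The function $\varphi_z(x)=f_x(g_z(y_0))$ is linear and nonnegative on $\mathcal K'$. By (7) and Lemma 1,

$$\frac{\gamma_z}2\|g_z(y)-g_z(y_0)\|^2=\varphi_z(x(y))=\rho_z(x(y),u(y))+\sum_l\langle A_{z,l},B_l(y)\rangle, \tag{8}$$

where $A_{z,l}\in\mathcal C_l$ and $\rho_z$ is affine and nonnegative on $\Pi$. All terms on the right are nonnegative, so they all vanish at $y_0$. We put $y=y_0+\tau v$, divide by $\tau^2$, and let $\tau\to0$ in each term.

The function $\rho_z$ vanishes on the smallest face of $\Pi$ that contains $(x(y_0),u(y_0))$. Its term is therefore identically zero near $y_0$. This is why the linear constraints play no role.

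For a semidefinite cone, the term is $\|A_{z,l}^{1/2}R_l(y)\|_F^2$, and $A_{z,l}^{1/2}R_l(y_0)=0$. The limit is $\operatorname{tr}(X_l(v)^TA_{z,l}X_l(v))$ with $X_l(v)=DR_l(y_0)v$.

For a second order cone, the term vanishes near $y_0$ if $B_l$ is zero there. It also vanishes if $B_l$ is interior, because then $A_{z,l}=0$. In the remaining case $B_l(y)=\beta(y)(1,\omega(y))$, where $\beta>0$, $\|\omega\|=1$, and both are $C^1$. Orthogonality at $y_0$ gives $A_{z,l}=\alpha_z(1,-\omega(y_0))$ with $\alpha_z\ge0$. Hence

$$\langle A_{z,l},B_l(y)\rangle=\tfrac12\alpha_z\beta(y)\|\omega(y)-\omega(y_0)\|^2.$$

The limit is a nonnegative multiple of $\|D\omega(y_0)v\|^2$. This is a term of (6) in which $X_l(v)$ has a single nonzero row.

None of the maps $X_l$ depends on $z$. After padding with zeros, (8) shows that the forms $\|Dg_z(y_0)v\|^2$ are $(L,s)$-generated. Let $y_0\to0$ and apply Lemma 2. □

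## 4. Construction: rotating portfolios of calls

From now on $w=2s+1$, and $V$ is the space of skew-symmetric matrices of order $w$. We parametrize rotations by the Cayley transform

$$T(y)=(I+y/2)(I-y/2)^{-1},\qquad y\in V.$$

This map is rational and orthogonal-valued, with $T(0)=I$ and $DT(0)\Omega=\Omega$.

We first need vectors to which Lemma 3 applies.

**Lemma 4.** *Let $Z$ be a subset of $\{0,1\}^J\setminus\{0\}$ or of $\{-1,1\}^J$. There are unit vectors $p_1,\dots,p_J\in\mathbb R^w$ with distinct first coordinates such that the sums $p_z=\sum_iz_ip_i$ are nonzero, and each hyperplane through the origin contains $p_z$ for at most $4^s$ indices $z\in Z$.*

*Proof.* Consider the following polynomials in $(p_1,\dots,p_J)$: the differences of two first coordinates, the first coordinates of the $p_z$, and the determinants $\det(p_{z^1},\dots,p_{z^w})$ for linearly independent $z^1,\dots,z^w\in Z$. Each is a nonzero polynomial. Each is also affine in every $p_i$ separately, since $p_i$ enters the matrix of a determinant through a rank one term.

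The unit sphere affinely spans $\mathbb R^w$, so none of these polynomials vanishes identically on the product of the $J$ spheres. That product is a connected analytic manifold, so their zero sets in it are nowhere dense. Choose a point outside all of them.

The vectors $z$ for which $p_z$ lies in a given hyperplane now span a space of dimension at most $2s$. Such a space projects injectively to at most $2s$ coordinates. It therefore contains at most $2^{2s}$ members of $Z$. □

Next we define the covariance structure. Let $E=E_1\oplus\dots\oplus E_k$, where each block $E_d$ is a copy of $\mathbb R^w\times\mathbb R^w$. For $g=(h_d,h'_d)_{d=1}^k$ put

$$\|g\|^2=c_\varepsilon\Big(\sum_d\|h_d\|^2-\varepsilon\Big\|\sum_dh_d\Big\|^2+\varepsilon\Big\|\sum_dh_d'\Big\|^2+\varepsilon^2\sum_d\|h_d'\|^2\Big), \tag{9}$$

where $c_\varepsilon=1/(k+k\varepsilon^2)$. This is a Euclidean norm for $0<\varepsilon<1/k$.

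Let $v_d(p,y)$ be the vector $(p,T(y)p)$ in block $d$. On such vectors the two middle terms of (9) cancel, and

$$\langle v_d(p,y),v_{d'}(p',y)\rangle=\begin{cases}p^Tp'/k&\text{if }d=d',\\0&\text{otherwise.}\end{cases} \tag{10}$$

Suppose that each vector $p_z$ of Lemma 4 is written as a sum $\sum_{d=1}^kp_{z,d}$ of unit vectors. By (10),

$$g_z(y)=\sum_dv_d(p_{z,d},y) \tag{11}$$

is a unit vector for every $y$. Moreover,

$$\frac{\|Dg_z(0)\Omega\|^2}{\varepsilon c_\varepsilon}=\|\Omega p_z\|^2+\varepsilon\sum_d\|\Omega p_{z,d}\|^2.$$

As $\varepsilon\to0$, the right side tends to the forms of Lemma 3. Lemmas 2 and 3 therefore give, for all sufficiently small $\varepsilon>0$:

$$\text{if the forms }\|Dg_z(0)\Omega\|^2\text{ are }(L,s)\text{-generated, then }L\ge4^{-s}|Z|. \tag{12}$$

It remains to find portfolios that break even at the points (11).

### 4.1. Many strikes

The next lemma, valid in any Euclidean space $E$, lets a portfolio switch between prescribed affine payoffs.

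**Lemma 5.** *Let $G\subseteq E$ be a subspace of dimension $\rho$, let $0\ne a\in G$, and let $I_1,\dots,I_q$ be disjoint compact intervals, $q\ge2$. There are a basis $b_1=a,b_2,\dots,b_\rho$ of $G$ and options $(\langle b_j,\zeta\rangle-t)_+$ with the following properties.*

1. *There are $3(q-1)$ options for $j=1$ and $q-1$ for each $j>1$. They have at most $(2^\rho+1)q$ configurations on $\mathcal B$.*
2. *For any affine functions $\ell_1,\dots,\ell_q$ with gradients in $G$, there is a portfolio, depending semialgebraically on them, whose payoff $f$ satisfies on $\mathcal B$*

$$f\ge\min_i\ell_i,\qquad f(\zeta)=\ell_i(\zeta)\ \text{ whenever }\langle a,\zeta\rangle\in I_i.$$

*Proof.* Order the intervals from left to right. Let $(\alpha_i,\beta_i)$ be the gap between $I_i$ and $I_{i+1}$, with midpoint $\mu_i$. Choose the basis so that every $\|b_j-a\|$ is less than half the length of the shortest gap. Write $\xi_j=\langle b_j,\zeta\rangle$ and $\xi=\xi_1$. Use the strikes $\alpha_i,\mu_i,\beta_i$ for $\xi$, and the strikes $\mu_i$ for the other $\xi_j$.

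On $\mathcal B$, the options belonging to gap $i$ are all out of the money if $\xi\le\alpha_i$, and all in the money if $\xi>\beta_i$. If $\alpha_i<\xi\le\beta_i$, only the $\rho$ options with strike $\mu_i$ are undetermined. This gives at most $q+2^\rho(q-1)$ configurations.

For each $i$ there is a unique expansion

$$\ell_{i+1}-\ell_i=c_{i0}(\xi-\alpha_i)+\sum_{j=1}^\rho c_{ij}(\xi_j-\mu_i).$$

Define a switch $S_i$ and a butterfly spread $W_i$ by

$$S_i=c_{i0}(\xi-\alpha_i)_++\sum_{j=1}^\rho c_{ij}(\xi_j-\mu_i)_+,\qquad W_i=(\xi-\alpha_i)_+-2(\xi-\mu_i)_++(\xi-\beta_i)_+.$$

With $R_i=\sum_{j=0}^\rho|c_{ij}|$, put $f=\ell_1+\sum_{i<q}(S_i+R_iW_i)$.

We have $S_i=0$ for $\xi\le\alpha_i$ and $S_i=\ell_{i+1}-\ell_i$ for $\xi\ge\beta_i$. Also, $W_i$ vanishes outside gap $i$. So $f$ equals the appropriate $\ell_i$ outside the gaps, and $f=\ell_i+S_i+R_iW_i$ in gap $i$.

If $\alpha_i<\xi\le\mu_i$, then $(\xi_j-\mu_i)_+\le\xi-\alpha_i=W_i$, so $f\ge\ell_i$. If $\mu_i\le\xi<\beta_i$, then

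$$\ell_i+S_i=\ell_{i+1}+\sum_{j=1}^\rho c_{ij}(\mu_i-\xi_j)_+$$

and $(\mu_i-\xi_j)_+\le\beta_i-\xi=W_i$, so $f\ge\ell_{i+1}$. □

**Theorem 2.** *Let $s,k\ge1$ and $q\ge2$. There is a market with $n=(4s+2)k$ stocks and at most $3(q-1)$ calls on each stock such that $|\mathcal F|\ge q^k$ and*

$$\kappa_s(\mathcal K)\ \ge\ 4^{-s}q^k\ \ge\ 3^{-n}|\mathcal F|.$$

*Proof.* Let $Z=\{1,\dots,q\}^k$, and encode its members by their indicator vectors in $\{0,1\}^{kq}$. Lemma 4 gives unit vectors $p_d^i$, for $d\le k$ and $i\le q$, with $p_z=\sum_dp_d^{z_d}$. Define $g_z$ by (11) with $p_{z,d}=p_d^{z_d}$.

Let $a^d$ be the vector $(e_1,0)$ in block $d$. By (9),

$$\langle a^d,g_z(y)\rangle=c_\varepsilon\,e_1^T(p_d^{z_d}-\varepsilon p_z).$$

This number lies in $I_{d,z_d}$, where

$$I_{d,i}=c_\varepsilon\,[\,e_1^Tp_d^i-k\varepsilon,\ e_1^Tp_d^i+k\varepsilon\,].$$

Fix $\varepsilon$ so small that (12) holds and that $I_{d,1},\dots,I_{d,q}$ are disjoint for each $d$.

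Apply Lemma 5 to each $E_d$, with the vector $a^d$, these intervals, and the functions

$$\ell_{d,i}(\zeta)=1/k-\langle v_d(p_d^i,y),\zeta\rangle.$$

The $k$ bases together form a basis of $E$, which defines the stocks. Each option is then a call on one stock. The market does not depend on $y$.

Let $x(y)$ be the sum of the $k$ portfolios. On $\mathcal B$,

$$f_{x(y)}(\zeta)\ge\sum_d\min_i\ell_{d,i}(\zeta)=\min_z\big(1-\langle g_z(y),\zeta\rangle\big)\ge0,$$

so $x(y)\in\mathcal K$. At $\zeta=g_z(y')$, portfolio $d$ pays $\ell_{d,z_d}(\zeta)$. Thus (7) holds with $\gamma_z=1$. Theorem 1 and (12) give $\kappa_s(\mathcal K)\ge4^{-s}q^k$.

The points $g_z(0)$ have distinct configurations, so Lemma 5 gives

$$q^k\le|\mathcal F|\le(2^{4s+2}+1)^kq^k.$$

The remaining inequality follows from $4^s(2^{4s+2}+1)\le3^{4s+2}$. □

The case $s=1$ is (1). The theorem also applies when the number of strikes per stock is bounded and $n$ grows. Given $\eta>0$, fix $q\ge3^{(4s+2)/\eta}$. Then $3^n\le|\mathcal F|^\eta$, and so $\kappa_s(\mathcal K)\ge|\mathcal F|^{1-\eta}$ for every $k$.

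### 4.2. One strike

Suppose now that each stock carries a single at-the-money call, so that $|\mathcal F|=2^n$. Since $|t|=2t_+-t$, the investor can write straddles. The books of written straddles whose liability never exceeds one form the set

$$\begin{aligned}\mathcal S(\Sigma)&=\Big\{\lambda\ge0\ \Big|\ \sum_j\lambda_j|\langle a_j,\zeta\rangle|\le1\text{ for all }\zeta\in\mathcal B\Big\}\\&=\Big\{\lambda\ge0\ \Big|\ \Big\|\sum_j\sigma_j\lambda_ja_j\Big\|\le1\text{ for all }\sigma\in\{-1,1\}^n\Big\}.\end{aligned} \tag{13}$$

We identify $\lambda$ with the portfolio that pays $1-\sum_j\lambda_j|\langle a_j,\zeta\rangle|$. Then $\mathcal S(\Sigma)$ is the intersection of $\mathcal K$ with a polyhedron, and $\kappa_s(\mathcal S(\Sigma))\le\kappa_s(\mathcal K)$.

**Theorem 3.** *Let $s,k\ge1$. The inequality $\kappa_s(\mathcal S(\Sigma))\ge2^{k-2s}$ holds*

1. *for some positive definite $\Sigma$ of order $n$, if $n\ge(2s+2)k$;*
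2. *for all $\Sigma$ in a nonempty open set of positive definite matrices of order $n$, if $n\ge(2s+2)k+\binom k2$.*

*Proof.* Setting some $\lambda_j$ to zero amounts to passing to a principal submatrix of $\Sigma$. We may therefore assume equality in the conditions on $n$.

For the first part, let $Z=\{-1,1\}^k$ and take $p_1,\dots,p_k$ from Lemma 4. Write $v_d(y)=v_d(p_d,y)$ and $g_z(y)=\sum_dz_dv_d(y)$. This is (11) with $p_{z,d}=z_dp_d$. Fix $\varepsilon$ so that (12) holds. We work in the direct sum of the subspaces

$$G_d=\mathbb Rp_d\times\mathbb R^w\subseteq E_d.$$

Each $G_d$ has dimension $n_d=2s+2$ and contains $v_d(y)$.

Choose a basis of $G_d$ whose members sum to $v_d(0)$ and lie within distance $\delta$ of $v_d(0)/n_d$. To obtain it, add to $v_d(0)/n_d$ the vertices of a small simplex centred at the origin of a complement of $\mathbb Rv_d(0)$ in $G_d$. These basis vectors $a_j$ are the stocks of group $d$.

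Let $\lambda(y)$ collect the coordinates of $v_1(y),\dots,v_k(y)$ in these bases, so that $\lambda(0)=(1,\dots,1)$. For small $\delta$, the following strict inequalities hold at $y=0$:

- (a) $\lambda_j(y)>0$ for all $j$;
- (b) $\|\sum_j\sigma_j\lambda_j(y)a_j\|<1$ for each sign vector $\sigma$ that is nonconstant on some group;
- (c) $z_d\langle a_j,g_z(y)\rangle>0$ for all $z$, all $d$, and all $j$ in group $d$.

To see this, let $\delta\to0$. The vector in (b) tends to $\sum_d\bar\sigma_dv_d(0)$, where $\bar\sigma_d$ is the average of $\sigma$ over group $d$. By (10), its squared norm is $\sum_d\bar\sigma_d^2/k<1$. The number in (c) tends to $1/(kn_d)$.

Fix such a $\delta$, and take $Y$ so small that (a)–(c) hold throughout $Y$. A sign vector that is constant on every group gives one of the unit vectors $g_z(y)$ in (13). Together with (a) and (b), this shows that $\lambda(y)\in\mathcal S(\Sigma)$. By (c), the payoff of $\lambda(y)$ at $g_z(y')$ is $1-\langle g_z(y),g_z(y')\rangle$. So we have a touching family, and Theorem 1 and (12) prove the first part.

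For the second part, adjoin orthonormal vectors $o_{dd'}$, $d'<d$, orthogonal to the space used so far. Enlarge $G_d$ by the vectors $v_{d'}(0)+o_{dd'}$, $d'<d$. The enlarged spaces still form a direct sum, of dimension $(2s+2)k+\binom k2$. Repeat the construction above with $n_d=\dim G_d$, and let $\Sigma_0$ be the Gram matrix of the stocks.

For a positive definite $\Sigma$, take stocks $a_j$ with Gram matrix $\Sigma$. Let $\hat v_d(\lambda)$ be the sum of $\lambda_ja_j$ over group $d$, and consider the equations

$$\|\hat v_d(\lambda)\|^2=1/k,\qquad\langle\hat v_d(\lambda),\hat v_{d'}(\lambda)\rangle=0\quad(d'<d). \tag{14}$$

They are polynomial in $(\lambda,\Sigma)$, and $(\lambda(y),\Sigma_0)$ solves them.

At $(\lambda(0),\Sigma_0)$ their derivative with respect to $\lambda$ is onto. Indeed, moving $\hat v_d$ in the direction $v_d(0)$ changes only its own squared norm. Moving it in the direction $v_{d'}(0)+o_{dd'}$ changes, to first order, only its inner product with $\hat v_{d'}$. Both changes are nonzero.

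By the implicit function theorem, we can correct $\lambda(y)$ in these $\binom{k+1}2$ directions to obtain a solution $\lambda(y,\Sigma)$ of (14) for all $(y,\Sigma)$ near $(0,\Sigma_0)$. The correction is smooth and locally unique. Hence it is semialgebraic, and $\lambda(y,\Sigma_0)=\lambda(y)$.

The vectors $g_z=\sum_dz_d\hat v_d(\lambda(y,\Sigma))$ have unit length by (14), and (a)–(c) persist near $(0,\Sigma_0)$. Every $\Sigma$ near $\Sigma_0$ therefore has a touching family in $\mathcal S(\Sigma)$, with curvature forms that depend continuously on $\Sigma$. At $\Sigma_0$ these forms are not $(L,s)$-generated for any $L<2^{k-2s}$. By Lemma 2 the same holds near $\Sigma_0$, and Theorem 1 completes the proof. □

Some restriction on the order $s$ is necessary in Theorem 3. By the usual semidefinite lifting of convex quadratic constraints, $\lambda\in\mathcal S(\Sigma)$ if and only if $\lambda\ge0$ and there is a matrix $X$ with

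$$\begin{bmatrix}1&\lambda^T\\ \lambda&X\end{bmatrix}\succeq0,\qquad\sum_{i,j}\sigma_i\sigma_j\Sigma_{ij}X_{ij}\le1\quad\text{for all }\sigma\in\{-1,1\}^n.$$

Thus $\kappa_{n+1}(\mathcal S(\Sigma))\le1$ for every $\Sigma$, whereas $\kappa_s(\mathcal S(\Sigma))$ can be exponential in $n$ for each fixed $s$.

## 5. Basket options

A market with $m$ basket options on a fixed number $n$ of stocks can have on the order of $m^n$ configurations. The number of cones that it needs is smaller by one power of $m$, and in the worst case by no more.

**Theorem 4.** *Let $n\ge3$, $k=n-1$ and $m\ge7k$, and fix any ellipsoid as in Section 2. The maximum $\kappa^*$ of $\kappa(\mathcal K)$ over all choices of $m$ basket options satisfies*

$$\frac12\Big(\frac m{7k}\Big)^k\le\kappa^*\le\Big(\frac{8\mathrm e\,m}k\Big)^k.$$

*Proof.* Both bounds use stereographic coordinates. For $c\in\mathbb R^k$, the vector

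$$h(c)=(2c,\ 1-\|c\|^2)\in\mathbb R^n$$

has length $1+\|c\|^2$. Its normalization covers the unit sphere except for one point.

We start with the upper bound. An open cell that meets $\mathcal B$ but not the sphere is contained in $\mathcal B$. Its closure is a polytope, so it needs only linear constraints. Hence $\kappa(\mathcal K)$ is at most the number of open cells that meet the sphere.

Distinct such cells give distinct strict sign patterns of the $m$ quadratic polynomials $\langle a,h(c)\rangle-t(1+\|c\|^2)$. By Warren's theorem [War68], $m\ge k$ polynomials of degree at most $D$ in $k$ variables have at most $(4\mathrm eDm/k)^k$ strict sign patterns. Taking $D=2$ gives the upper bound.

For the lower bound, put $q=\lfloor m/(7k)\rfloor+1$ and $Z=\{1,\dots,q\}^k$. Since $k\ge2$, there is a shift $z^0\in\mathbb R^k$ for which any two of the vectors $\hat z=z+z^0$, $z\in Z$, are linearly independent. For $\delta>0$ put $h_z=h(\delta\hat z)$ and $\gamma_z=\|h_z\|$.

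We claim that any three of the $h_z$ are linearly independent, for all but finitely many $\delta$. A nontrivial relation among $h_{z^1},h_{z^2},h_{z^3}$ reads

$$\sum_j\alpha_j\hat z^j=0,\qquad\sum_j\alpha_j=\delta^2\sum_j\alpha_j\|\hat z^j\|^2.$$

If the first equation has a nonzero solution, then this solution is unique up to scale and has no zero entry. The two sums in the second equation cannot both vanish. Indeed, if $\sum_j\alpha_j=0$, then one point is a proper convex combination of the other two, and $\|\cdot\|^2$ is strictly convex. Each triple therefore excludes at most one $\delta>0$, which proves the claim.

For $d\le k$, coordinate $d$ of $h_z/\gamma_z$ is $2\delta\hat z_d+O(\delta^3)$. Fix an admissible $\delta$ so small that this coordinate always lies in the interior of $I_{d,z_d}$, where

$$I_{d,i}=2\delta\,[\,i+z^0_d-\tfrac13,\ i+z^0_d+\tfrac13\,].$$

Choose a $3\times n$ matrix $P$ such that any three of the vectors $p_z=Ph_z/\gamma_z$ are linearly independent. A generic matrix has this property, and we may orthonormalize its rows. With $s=1$ and $w=3$, put

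$$O(y)=I+P^T(T(y)-I)P,\qquad g_z(y)=O(y)h_z/\gamma_z.$$

The matrix $O(y)$ is orthogonal. Take $Y$ so small that coordinate $d$ of $g_z(y)$ remains in $I_{d,z_d}$ for all $z$, all $d\le k$ and all $y\in Y$.

Write $c_{d,i}=\delta(i+z^0_d)$ and define

$$\ell_{d,i}(\zeta)=\frac1k+c_{d,i}^2-\Big\langle O(y)\Big(2c_{d,i}e_d+\big(\tfrac1k-c_{d,i}^2\big)e_n\Big),\zeta\Big\rangle.$$

Then, on $\mathcal B$,

$$\sum_d\ell_{d,z_d}(\zeta)=\gamma_z\big(1-\langle g_z(y),\zeta\rangle\big)\ge0. \tag{15}$$

The gradient of $\ell_{d,i}$ lies in the span $G_d$ of $e_d$, $e_n$ and the rows of $P$. This space has dimension at most five. Apply Lemma 5 to each $G_d$, with $a=e_d$ and the intervals $I_{d,i}$. This uses at most $7k(q-1)\le m$ basket options.

By (15), the sum of the $k$ portfolios is a touching family in $\mathcal K$, exactly as in the proof of Theorem 2. Its curvature forms are $\|\Omega p_z\|^2$. Theorem 1 and Lemma 3, with $\nu=2$, give

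$$\kappa(\mathcal K)\ge\frac{q^k}2\ge\frac12\Big(\frac m{7k}\Big)^k.\qquad\square$$

## 6. Discussion

The enumeration of moneyness configurations in [LS02] cannot be avoided by a general exact reformulation. On the markets of Theorem 2, no second order cone model saves more than a factor that depends only on the number of stocks. This holds however many linear constraints the model uses, and without any complexity assumption.

Exactness is essential, since polyhedra approximate a second order cone to any prescribed accuracy [BTN01]. Short positions are essential as well, in view of [ZRK11]. The markets of Section 4 contain groups of highly correlated stocks, and we make no claim about typical estimated covariance matrices. For diagonal $\Sigma$, a single cone describes the set (13).

Two quantitative questions remain. With one at-the-money call per stock, the worst case lies between $2^{n/4-O(1)}$ and $2^n$, and we do not know the right constant in the exponent. We also do not know whether the bound $2^{\sqrt{2n}-O(1)}$ of Theorem 3 has the best exponent that can hold on an open set of covariance matrices.
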